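# The Optimal Lifetime of Global Knowledge and the Exact Limits of Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGK-SGD pulls each of $N$ workers toward the average of the *other* workers' last models, and switches the pull off when this global knowledge exceeds a maximum lifetime. We ask which lifetime is right and whether any other way of mixing stale models does better. For smooth strongly convex losses, exact gradients and $\tau\ge2$ local steps per round, exactly one setting converges to the true minimizer at a constant learning rate: pull weight $1-1/N$ and lifetime $\tau-1$. This setting is a synchronous form of DAve-RPG. Our main result is that it is exactly minimax optimal among all methods built from stable local gradient steps and convex combinations, even with unlimited memory and fully adaptive weights. At high accuracy, local steps therefore save such methods at most a factor $N/(N-1)$ in communication. This holds for every positive level of heterogeneity, on a problem that control variates solve in two rounds. We also find the exact minimax error under every pattern of staleness and the round complexity at every accuracy. For convex losses we find the minimax rate, closing a gap in the known bounds for Local SGD itself.

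## Introduction

Local methods such as Local SGD (McMahan et al. 2017) save communication by taking $\tau$ gradient steps between consecutive averagings. With heterogeneous data the workers drift apart, and the average settles at the wrong point. A popular remedy pulls each local model toward a shared, stale model (Zhang, Choromanska, and LeCun 2015; Li et al. 2020; Wang and Joshi 2021).

AdaGK-SGD (Ye et al. 2025) adds two unusual features to this remedy. The target of the pull leaves out the worker's own contribution, and the pull stops after $\mathcal M$ steps of each round. The number $\mathcal M$ is called the maximum lifetime of global knowledge. In the convex scenario it is set by testing whether the pull still points downhill for the local loss.

Despite these features, the algorithm only takes gradient steps and forms convex combinations of models. Many algorithms share this property, so there is a natural class in which to compare designs. We ask: *how long should global knowledge live, and can any other way of averaging stale models do better?*

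### More Related Works and the Novelty

**Exact Methods Based on Averaging.** Finito (Defazio, Caetano, and Domke 2014) and MISO (Mairal 2015) average the latest gradient step of every component. DAve-RPG (Mishchenko, Iutzeler, and Malick 2020) is a distributed version with repeated local steps. We observe that one setting of AdaGK-SGD coincides with synchronous DAve-RPG. The contraction factor $\rho$ below is thus theirs (Lemma 3.1). What is new is that no averaging method improves on it.

**Lower Bounds for Particular Algorithms.** Woodworth, Patel, and Srebro (2020), Glasgow, Yuan, and Ma (2022), and Patel et al. (2024, 2026) prove lower bounds for Local SGD with fixed step sizes. From the first two we borrow the idea of combining opposing linear terms with piecewise quadratic losses. Charles and Konečný (2021) study the trade-off between bias and conditioning, and Wang (2026) determines it exactly for a fixed spectral filter. These results do not cover changing weights, memory or adaptive lifetimes.

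**Lower Bounds for General Algorithms.** The bounds of Arjevani and Shamir (2015) allow linear combinations with arbitrary signs. They become trivial when the workers share a Hessian, because the corrections in DANE (Shamir, Srebro, and Zhang 2014) and SCAFFOLD (Karimireddy et al. 2020) then recover the global gradient. Our bounds hold in precisely this case. We describe staleness by a dependency graph, following Woodworth et al. (2018).

### Contributions

- **The lifetime.** Convergence to the minimizer forces weight $1-1/N$ and lifetime $\tau-1$, even if lifetimes may vary across workers and rounds (Theorem 2).
- **Exact optimality.** This setting attains the exact minimax error of all averaging methods (Theorem 1). The result extends to every communication pattern (Theorem 3). On a network, the optimal rate is governed by the average distance between workers.
- **Every accuracy.** We determine the strongly convex round complexity and the convex minimax rate up to universal constants (Theorems 4 and 5). The latter strengthens the Local SGD lower bound of Patel et al. (2026) at low heterogeneity and holds for the whole class.

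## Preliminaries

Norms are Euclidean, the dimension is unrestricted, and $\log_+z=\max\{0,\log z\}$. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide universal constants.

### Problem Definition and Assumptions

There are $N\ge2$ workers, who start at $w_0$ and minimize $l=\frac1N\sum_{i=1}^N l_i$. Gradients are exact, so the lower bounds also hold under any assumption of bounded gradient noise.

**Assumption 1** (Smoothness and convexity). *Each $l_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$, and $l$ has a minimizer $w^*$ with $\|w_0-w^*\|\le D$.*

**Assumption 2** (Data heterogeneity). *For all $w$, $\frac1N\sum_i\|\nabla l_i(w)-\nabla l(w)\|^2\le h^2$, where $h>0$.*

Fix $\eta>0$ and write $G_i(w)=w-\eta\nabla l_i(w)$.

## Averaging Methods and the Lifetime of Global Knowledge

### Averaging Methods

**Definition 1.** *In an averaging method with step cap $\eta$, each worker holds a set of points, initially $\{w_0\}$. In a local step, worker $i$ chooses a query $w$ in the convex hull of its set and adds the result $G_i(w)$ to the set. A round consists of at most $\tau$ local steps per worker, after which the sets are merged. The output $\hat w_R$ after $R$ rounds is any point in the convex hull of the merged set. All choices may depend on the losses in any way.*

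A shorter gradient step lies between $w$ and $G_i(w)$. Hence every learning rate schedule bounded by $\eta$ is allowed, and raising the cap enlarges the class.

The class contains gradient descent and Local SGD with any client sampling or weighting. It contains FedProx with gradient steps, elastic averaging and gossip whenever their mixing weights are nonnegative and their steps respect the cap. It excludes momentum, server extrapolation and control variates.

### Global Knowledge and Its Lifetime

With exact gradients, AdaGK-SGD reads as follows. Since no global knowledge exists in the first round, we let worker $i$ upload $o_i=G_i(w_0)$ in that round.

**Algorithm 1: One later round of AdaGK, with weight $\alpha$ and lifetime $\mathcal M$**

1. From the previous uploads, set $w_i^0=\frac1N\sum_j o_j$ and $Z_i=\frac1{N-1}\sum_{j\ne i}o_j$.
2. For $t=1,\dots,\tau$, set
$$w_i^t=\begin{cases}(1-\alpha)G_i(w_i^{t-1})+\alpha Z_i,&t\le\mathcal M,\\ G_i(w_i^{t-1}),&t>\mathcal M.\end{cases}\tag{1}$$
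3. Upload $o_i=w_i^\tau$. The new global model is $\bar w=\frac1N\sum_i o_i$.

For $\alpha\in[0,1]$ this is an averaging method, however the lifetimes are chosen. We call
$$\alpha=1-1/N,\qquad \mathcal M=\tau-1$$
the *matched setting*. In it, every query after the first round is the plain average of one result from each worker, as in DAve-RPG.

## The Convergence of Averaging Methods

All proofs are in the Appendix.

### Strongly Convex Scenario

Theorems 1–4 assume $\mu>0$, $\kappa=L/\mu\ge3$ and $1/L\le\eta\le2/(L+\mu)$. Each $G_i$ is then $q$-Lipschitz with $q=1-\eta\mu\ge1/2$. Define
$$\rho=1-\eta\mu\sum_{k=0}^{\tau-1}\Big(\frac qN\Big)^k,\qquad c=\frac{2(N-1)}{\eta^2\mu h},\qquad H=h\sqrt{\frac\eta\mu}.\tag{2}$$

**Theorem 1** (Exact optimality). *Under Assumption 1, matched AdaGK satisfies $\|\hat w_R-w^*\|\le Dq\rho^{R-1}$. Conversely, there is one problem in $\mathbb R^N$ satisfying Assumptions 1–2, with every $l_i-l$ linear, on which every averaging method satisfies*
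$$\|\hat w_R-w^*\|\ge\frac{Dq\rho^{R-1}}{1+cD}\qquad\text{for all }R,\tau\ge1.\tag{3}$$

Since $c\to0$ as $h\to\infty$, the minimax error under Assumption 1 alone is exactly $Dq\rho^{R-1}$. For each fixed $h>0$, however small, the optimal linear rate is exactly $\rho$.

**Theorem 2** (The lifetime is forced). *Let $\tau\ge2$. Run AdaGK on the problem of Theorem 1 with any constant learning rate in $(0,\eta]$, a fixed $\alpha\in[0,1)$, and arbitrary lifetimes $\mathcal M_{i,r}\in\{0,\dots,\tau\}$ for worker $i$ in round $r$. The global model converges to $w^*$ if and only if $\alpha=1-1/N$ and $\mathcal M_{i,r}=\tau-1$ for all $i$ and all sufficiently large $r$.*

**Remark 1.** The proof shows that in a convergent run the pull tends to a positive multiple of $\nabla l_i(w^*)\ne0$. It points exactly uphill for the local loss, because its job is to cancel the local gradient. The convex-scenario rule of Ye et al. keeps the pull only while its cosine with the local gradient is nonpositive. On this problem, that rule prevents convergence to $w^*$ at a constant learning rate. Expiry is needed for a different reason: the final unguided step records the local gradient in the upload, from which the next $Z_i$ cancels it.

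### Arbitrary Staleness

A *pattern* is a finite sequence of steps. Each step $v$ has an owner $i(v)$ and a set $V_v$ of earlier steps visible to it. At step $v$, an averaging method applies $G_{i(v)}$ to a convex combination of $w_0$ and the results of $V_v$. Its output is a convex combination of $w_0$ and the results of a given set $V_{\rm out}$.

Define recursively $e_v=q\,m(V_v)$, where
$$m(V)=\begin{cases}\dfrac1N\displaystyle\sum_{j=1}^N\min\{e_u:u\in V,\ i(u)=j\},&\text{if every worker owns a step in }V,\\ 1,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 3.** *For every pattern, some averaging method guarantees $\|\hat w-w^*\|\le D\,m(V_{\rm out})$ under Assumption 1. On the problem of Theorem 1, every averaging method on every pattern has $\|\hat w-w^*\|\ge D\,m(V_{\rm out})/(1+cD)$.*

The optimal method gives weight $1/N$ to the best visible result of each worker, whatever its age. Discounting a worker because its knowledge is stale cannot improve the minimax error.

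**Corollary 1.** *Let the workers form a connected graph with hop distances $d_{ij}$, and let each pass everything it holds to its neighbors after every round. In the limit $\tau\to\infty$, the minimax error at any worker after $R$ rounds is $\Theta(\varrho^R)$, with constants independent of $R$. Here $\varrho\in(0,1)$ is the unique solution of*
$$\lambda_{\max}\big[(\varrho^{-d_{ij}})_{i,j}\big]=N/q.$$
*For a fixed graph and $\kappa\to\infty$, $\log(1/\varrho)\sim\eta\mu/\bar d$, where $\bar d=N^{-2}\sum_{i,j}d_{ij}$.*

### Round Complexity at Every Accuracy

We return to Definition 1. Let $R^*(\varepsilon)$ be the least number of rounds in which an averaging method can guarantee $\|\hat w_R-w^*\|\le\varepsilon$ under Assumptions 1–2.

**Theorem 4.** *For $0<\varepsilon\le D/2$,*
$$R^*(\varepsilon)=\Theta\left(1+\frac\kappa\tau\log\frac D\varepsilon+\kappa\min\Big\{1,\frac{H^2}{\varepsilon^2}\Big\}+\kappa\log_+\frac{\min\{D,H\}}{\varepsilon}\right).\tag{5}$$

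Two lifetimes suffice to attain (5). Lifetime $0$, with a decreasing learning rate, is used until the error bound reaches $H\approx h/\sqrt{\mu L}$. Lifetime $\tau-1$ is used afterwards.

### Convex Scenario

**Theorem 5.** *Let $\mu=0$ and $1/L\le\eta\le2/L$. Under Assumptions 1–2, the minimax value of $l(\hat w_R)-l(w^*)$ over averaging methods is*
$$\Theta\left(\frac{LD^2}{\tau R}+\min\Big\{\frac{LD^2}R,\ \frac{hD}{\sqrt R}\Big\}\right).\tag{6}$$

### Communication Comparison

**Gradient descent** contracts by $q$ per round. For every $\tau$, Bernoulli's inequality gives
$$\frac1\rho\le\frac{N-q}{q(N-1)}=1+\frac N{N-1}\Big(\frac1q-1\Big)\le q^{-N/(N-1)}.$$
So as $\varepsilon\to0$, local steps save at most a factor $N/(N-1)$ in rounds. This factor is approached for large $\tau$ and $\kappa$.

**Control variates** solve the hard problem easily. There $\nabla l_i(w)-\nabla l_i(w_0)+\nabla l(w_0)=\nabla l(w)$, so two rounds give error at most $Dq^\tau$, which is arbitrarily small for large $\tau$.

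**Local SGD.** Without noise, Patel et al. (2026) prove the upper bound $O\big(\frac{LD^2}{\tau R}+\frac{hD}{\sqrt R}\big)$ under Assumption 2. For $h\le LD/\sqrt R$, their lower bound is $\Omega\big(\frac{LD^2}{\tau R}+\frac{h^2}L\big)$. At $h=LD/R$ and $\tau\ge R$, these are $LD^2R^{-3/2}$ and $LD^2R^{-2}$. Theorem 5 shows that their upper bound is tight whenever $h\le LD/\sqrt R$, for every learning rate schedule bounded by $2/L$.

## Conclusion

Leave-one-out global knowledge should expire exactly one step before synchronization. With that lifetime and weight $1-1/N$, no averaging method has a smaller worst-case error. Any further gain in the linear rate requires negative weights or steps beyond the cap.

Our upper bounds use exact gradients, and we do not claim that the matched setting is optimal under noise. Our hard problems are smooth but not twice differentiable. Whether the same exact rate holds for quadratic losses remains open.

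## Appendix

### A. The Hard Problems

The construction makes any imbalance between the workers' weights push the query out of a cone. The next gradient step projects it back, at a cost in progress along the cone's axis.

Write $w=(x,y)\in\mathbb R\times\mathbb R^{N-1}$ and $X(w)=x$. Let $u_1,\dots,u_N\in\{0\}\times\mathbb R^{N-1}$ be the unit vertices of a regular simplex. Then $\sum_iu_i=0$ and $\langle u_i,u_j\rangle=-1/(N-1)$ for $i\ne j$.

For $0<\theta\le1$, let $K=\{(x,y):\|y\|\le\theta x\}$, and let $\Pi$ be the projection onto $K$. Given $\mu>0$ and $\eta\ge1/L$ with $q=1-\eta\mu\ge1/2$, set
$$l_i(w)=\frac\mu2\|w\|^2+\frac q{2\eta}\operatorname{dist}(w,K)^2-h\langle u_i,w\rangle,\qquad w_0=(a_0,0),\quad 0<a_0\le D.\tag{7}$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex with $1$-Lipschitz gradient $w-\Pi w$. So $l_i$ is $\mu$-strongly convex with smoothness constant $\mu+q/\eta=1/\eta\le L$. Also $w^*=0$ and $\nabla l_i-\nabla l=-hu_i$, so Assumptions 1–2 hold. With $b=\eta h$ and $P(w)=X(\Pi w)$,
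$$G_i(w)=q\,\Pi w+bu_i,\qquad X(G_i(w))=qP(w).\tag{8}$$
Put $\gamma=\frac{1-\theta^2}{1+\theta^2}$ and $B=\frac{\theta b}{1+\theta^2}$.

**Lemma 1.** *Let $w=(x,y)$ be a convex combination with weight $\pi_0$ on $w_0$ and total weight $\pi_j$ on results of worker $j$. Let $s=\sum_{j=1}^N\pi_ju_j$. Then $x\ge0$ and*
$$\|w\|\ge P(w)=\max\Big\{x,\frac{x+\theta\|y\|}{1+\theta^2}\Big\}\ge\max\{x,\ \gamma x+B\|s\|\},\tag{9}$$
$$\langle s,u_j\rangle=\frac{N\pi_j-(1-\pi_0)}{N-1}.\tag{10}$$

*Proof.* By (8), $w=k+bs$ for some $k\in K$. Hence $x=X(k)\ge0$ and $\|y\|\ge b\|s\|-\theta x$.

If $\|y\|\le\theta x$, then $\Pi w=w$. Otherwise
$$\Pi w=\frac{x+\theta\|y\|}{1+\theta^2}\Big(1,\ \theta\frac y{\|y\|}\Big).$$
Indeed, this point lies in $K$, and the residual is a positive multiple of $(-\theta,y/\|y\|)$, which is orthogonal to it and lies in the polar cone. The two cases give the formula for $P(w)$, and substituting the bound on $\|y\|$ gives the last inequality in (9). The first holds because $\|\Pi w\|\le\|w\|$. Equation (10) follows from the inner products of the $u_j$. ∎

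### B. Proofs of Theorems 3 and 1 and Corollary 1

**Theorem 3, upper bound.** If every worker owns a step in $V$, use the average of the $N$ results attaining the minima in (4). Otherwise use $w_0$.

Suppose inductively that the result of each earlier step $u$ is within $De_u$ of $G_{i(u)}(w^*)$. Since $\frac1N\sum_jG_j(w^*)=w^*$, the point formed from $V$ is within $Dm(V)$ of $w^*$. Applying the $q$-Lipschitz map $G_{i(v)}$ completes the induction. Taking $V=V_{\rm out}$ gives the bound.

**Theorem 3, lower bound.** Use (7) with $\theta=1$ and $a_0=D$. This problem does not depend on the pattern. Here $\gamma=0$ and $B=b/2$. Put
$$C=\frac B{N-1},\qquad A=\frac D{1+cD},\qquad \phi(e)=\frac{Ae}{1-cAe}\quad(0<e\le1).$$
The function $\phi$ is increasing and convex, with $\phi(1)=D$ and $\phi(e)\ge Ae$. By (2), $1/C=(1-q)c$, and therefore
$$\frac1{\phi(e)}+\frac1C=\frac1{Ae}-qc=\frac q{\phi(qe)}.\tag{11}$$

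We show by induction that the result of every step $v$ has $X\ge\phi(e_v)$. Let $w$ be a convex combination of $w_0$ and the results of a set $V$ for which this holds. Write $m=m(V)\in(0,1]$, and with the weights of Lemma 1 define
$$\pi_{\min}=\min_{1\le j\le N}\pi_j,\qquad \nu=1-\pi_0-N\pi_{\min}.$$
Applying (10) to a minimizing index gives $\nu\le(N-1)\|s\|$. By (9), $P(w)\ge C\nu$.

If every worker owns a step in $V$, monotonicity of $\phi$ and Jensen's inequality give
$$x\ge\pi_0\phi(1)+N\pi_{\min}\phi(m)\ge(1-\nu)\phi(m).$$
Otherwise $\pi_{\min}=0$ and $m=1$, and the same inequality holds. By (9), $P(w)\ge(1-\nu)\phi(m)$.

The two bounds on $P(w)$ imply $P(w)/\phi(m)+P(w)/C\ge1$. By (11),
$$qP(w)\ge\phi(qm).$$
For $V=V_v$, this and (8) complete the induction. For $V=V_{\rm out}$, they give $\|\hat w\|\ge P(\hat w)\ge\phi(qm)/q\ge Am$. ∎

**Theorem 1.** By adding unused steps, we may assume that each worker takes $\tau$ steps per round. We evaluate (4) for this pattern.

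In round 1 no worker sees another, so every step has value $q$. Suppose a later round starts with every worker's smallest value equal to $E$. Put $e^{(0)}=E$. A worker's successive steps then have the decreasing values
$$e^{(t)}=\frac qN\big(e^{(t-1)}+(N-1)E\big),\qquad\text{so}\qquad E-e^{(t)}=(1-q)E\sum_{k<t}(q/N)^k.$$
Thus $e^{(\tau)}=\rho E$ and $m(V_{\rm out})=q\rho^{R-1}$. On this pattern the method in the upper bound of Theorem 3 is matched AdaGK, so both claims follow. ∎

**Corollary 1.** A step of worker $i$ in round $r$ sees its own earlier steps and the steps of each $j\ne i$ up to round $r-d_{ij}$. Since $m$ does not increase when $V$ grows, each worker's latest step has its smallest value.

Let $E_i(r)$ be the limit, as $\tau\to\infty$, of the value of worker $i$'s last step in round $r$. These limits exist and are positive, by induction on $r$. If $i$ does not yet see every worker, then $E_i(r)=q$. Otherwise the recursion within the round has slope $q/N<1$, and its fixed point gives
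$$E_i(r)=\frac q{N-q}\sum_{j\ne i}E_j(r-d_{ij}).\tag{12}$$

The Perron eigenvalue of $(\varrho^{-d_{ij}})$ decreases continuously and strictly from $\infty$ to $N$ on $(0,1]$, so $\varrho$ is unique. If $z$ is the positive Perron vector, then $z_i\varrho^r$ solves (12). The coefficients of (12) are positive, so comparison over the initial rounds gives $E_i(r)=\Theta(\varrho^r)$. For worker $i$'s output after $R$ rounds, the limit of $q\,m(V_{\rm out})$ lies between $E_i(R+1)$ and $E_i(R)$. Theorem 3 now gives the first claim.

At $\varrho=1$ the matrix has all entries $1$ and the simple eigenvalue $N$. First-order perturbation gives $1/q=1+\bar d\log(1/\varrho)+O(\log^2\varrho)$, with a constant depending on the graph. This proves the second claim. ∎

### C. Proof of Theorem 2

Let the learning rate be $\lambda\eta$ with $0<\lambda\le1$. The gradient maps in (1) are then $G_i'=(1-\lambda)I+\lambda G_i$, and $G_i'(0)=\lambda bu_i$.

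*Sufficiency.* Suppose a matched round starts with $\max_j\|o_j-G_j'(w^*)\|\le E$. By induction on the local steps, every query is within $E$ of $w^*$, and every new result of worker $i$ is within $(1-\lambda\eta\mu)E$ of $G_i'(w^*)$. Hence $\bar w\to w^*$.

*Necessity.* All limits are over rounds. Suppose $\bar w\to0$. Every iterate has $X\ge0$, so $X(w_i^\tau)\to0$ for each $i$. By (1), (8) and (9) with $\theta=1$,
$$X(w_i^t)\ge(1-\alpha)\lambda q\,P(w_i^{t-1})\ge\tfrac12(1-\alpha)\lambda q\,\|w_i^{t-1}\|.$$
Downward induction on $t$ gives $w_i^t\to0$ for $0\le t\le\tau-1$. Therefore $G_i'(w_i^{t-1})\to\lambda bu_i\ne0$ for $1\le t\le\tau$.

Apply (1) at $t=\tau-1\ge1$. Since $w_i^{\tau-1}\to0$, we must have $\alpha>0$ and, eventually, $\mathcal M_{i,r}\ge\tau-1$. Moreover,
$$Z_i\to-\frac{1-\alpha}\alpha\,\lambda bu_i\ne0.\tag{13}$$

Suppose $\mathcal M_{i,r}=\tau$ in infinitely many rounds. Along those rounds, (1) and (13) give $o_i\to0$. The next round's $Z_i=(N\bar w-o_i)/(N-1)$ then tends to $0$, contradicting (13).

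So eventually $\mathcal M_{i,r}=\tau-1$. Then $o_i\to\lambda bu_i$ and $Z_i\to-\lambda bu_i/(N-1)$. Comparing with (13) gives $\alpha=1-1/N$. ∎

### D. Lower Bounds in Theorems 4 and 5

A narrower cone gives constants independent of $N$.

**Lemma 2.** *Use (7) with $\theta=\sqrt{\eta\mu}$ and $a_0\le H/8$, where $H=h\sqrt{\eta/\mu}$. Every averaging method with cap $\eta$ has $X(\hat w_R)\ge a_0e^{-8\eta\mu R}$.*

*Proof.* Here $b=\theta H$, so $B=(1-\gamma)H/2\ge(1-q)H/2$. Suppose all points held at the start of a round have $X\ge a$, where $0<a\le H/8$. Put $\xi=a/(4-3q)\le a$. Then
$$\tfrac34q\xi+\tfrac14a=\xi,\qquad 0\le a-q\xi\le4(1-q)a\le B.$$

We show by induction that every result of worker $i$ in this round has $X\ge q\xi$. Let its next query $w$ put weight $\pi$ on its own results from this round. Then
$$x\ge\pi q\xi+(1-\pi)a=\xi-(\pi-\tfrac34)(a-q\xi).$$
If $\pi\le3/4$, then $P(w)\ge x\ge\xi$. If $\pi>3/4$, then (10) gives $\|s\|\ge\pi-\frac{1-\pi}{N-1}\ge\pi-\frac14$, and (9) gives
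$$P(w)\ge\gamma\xi-(\pi-\tfrac34)B+(\pi-\tfrac14)B=\gamma\xi+(1-\gamma)\frac H4\ge\xi.$$
In both cases (8) completes the induction.

Each round therefore multiplies the lower bound on $X$ by $q/(4-3q)=(1+4\eta\mu/q)^{-1}\ge e^{-8\eta\mu}$. ∎

**Lemma 3.** *Let $\eta\ge1/L$, $R\ge1$, $0<a\le D$, and*
$$0<\mu\le\min\Big\{\frac1{16\eta R},\ \frac h{32a\sqrt R}\Big\}.\tag{14}$$
*On some $\mu$-strongly convex problem satisfying Assumptions 1–2, every averaging method with cap $\eta$ has $\|\hat w_R-w^*\|>a/2$.*

*Proof.* Such a method also has cap $\eta'=1/(16\mu R)\ge\eta$. We have $\eta'\mu\le1/16$ and $h\sqrt{\eta'/\mu}=h/(4\mu\sqrt R)\ge8a$. Lemma 2 with $\eta'$ and $a_0=a$ gives $\|\hat w_R\|\ge ae^{-1/2}>a/2$. ∎

We also use the scalar problem $l_i(x)=\mu x^2/2$ with $w_0=D$. Each step multiplies its query by $1-\eta\mu$, so for $\eta\mu\le1$,
$$\hat w_R\ge D(1-\eta\mu)^{\tau R}.\tag{15}$$

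**Theorem 4.** We bound $R^*$ below by each term of (5), using $1/\kappa\le\eta\mu\le2/\kappa$.

Equation (15) gives $R^*\ge1$ and $R^*=\Omega(\frac\kappa\tau\log\frac D\varepsilon)$. Lemma 3 with $a=2\varepsilon$ gives
$$R^*\ge\min\Big\{\frac1{16\eta\mu},\ \frac{h^2}{(64\mu\varepsilon)^2}\Big\}.$$
This yields the third term, because $h^2/\mu^2=H^2/(\eta\mu)$. Lemma 2 with $a_0=\min\{D,H\}/8$ gives
$$\frac\kappa{16}\log\frac{\min\{D,H\}}\varepsilon\le R^*+\frac\kappa{16}\log8.$$
If the left side is positive, then $H>\varepsilon$, so $\kappa=O(R^*)$ by the third term. This yields the fourth term. ∎

**Theorem 5.** Apply Lemma 3 with $a=D$ and equality in (14). By strong convexity of that problem and $\eta\le2/L$,
$$l(\hat w_R)-l(w^*)\ge\frac{\mu D^2}8\ge\frac1{256}\min\Big\{\frac{LD^2}R,\frac{hD}{\sqrt R}\Big\}.$$
Next take $\mu=1/(2\eta\tau R)$ in (15). Then $\hat w_R\ge D/2$, and the error is at least $LD^2/(32\tau R)$. The larger of these two bounds has order (6). ∎

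### E. Upper Bounds in Theorems 4 and 5

The following estimate recovers the noiseless upper bound of Patel et al. (2026). We include it because we also need it for $\mu>0$.

**Lemma 4.** *Run one round with lifetime $0$ and learning rate $\beta\le1/L$ from a common point. Let $\bar w^t=\frac1N\sum_iw_i^t$ and $S_t=\frac1N\sum_i\|w_i^t-w^*\|^2$. For $1\le t\le\tau$,*
$$S_t\le(1-\beta\mu)S_{t-1}-2\beta\big(l(\bar w^t)-l(w^*)\big)+2\beta^2\tau h^2.$$

*Proof.* Let $g=\nabla l_i(w)$ and $w^+=w-\beta g$. Expand $\|w^+-w^*\|^2$, then use strong convexity and the descent inequality $l_i(w^+)\le l_i(w)-\frac\beta2\|g\|^2$. This gives
$$\|w^+-w^*\|^2\le(1-\beta\mu)\|w-w^*\|^2-2\beta\big(l_i(w^+)-l_i(w^*)\big).\tag{16}$$

Let $v^t$ be gradient descent on $l$ with the same start and learning rate. Gradient steps are nonexpansive, so
$$\|w_i^t-v^t\|\le\|w_i^{t-1}-v^{t-1}\|+\beta\|\nabla l_i(v^{t-1})-\nabla l(v^{t-1})\|.$$
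By Minkowski's inequality, the root mean square of $\|w_i^t-v^t\|$ is at most $\tau\beta h$. The same bound then holds for $\|w_i^t-\bar w^t\|$. Convexity and Cauchy–Schwarz give
$$\frac1N\sum_il_i(w_i^t)\ge l(\bar w^t)+\frac1N\sum_i\langle\nabla l_i(\bar w^t)-\nabla l(\bar w^t),\,w_i^t-\bar w^t\rangle\ge l(\bar w^t)-\tau\beta h^2.$$
Averaging (16) over $i$ proves the lemma. ∎

**Theorem 5.** Synchronization does not increase $S$. Sum Lemma 4 over all steps and output the average of all local iterates. Its error is at most $D^2/(2\beta\tau R)+\beta\tau h^2$. With $\beta=\min\{1/L,\ D/(h\tau\sqrt R)\}$, this is at most
$$\frac{LD^2}{2\tau R}+\frac{3hD}{2\sqrt R}.$$
Gradient descent with step $1/L$ has error at most $LD^2/(2R)$. The better of the two methods attains (6). ∎

**Theorem 4.** We use three phases.

*Phase 1.* Use lifetime $0$ and learning rate $\eta$. We have $\|G_i(w)-w^*\|\le q\|w-w^*\|+\eta\|\nabla l_i(w^*)\|$ and $\frac1N\sum_i\|\nabla l_i(w^*)\|\le h$. So the error after $R$ rounds is at most $q^{\tau R}D+h/\mu$. After $\lceil\frac\kappa\tau\log\frac{2D}\varepsilon\rceil$ rounds it is at most $\max\{\varepsilon,2h/\mu\}$. If $2h/\mu\le\varepsilon$, we stop. Otherwise, keeping $w_0$ when $D\le2h/\mu$, we have a point within $\Delta=\min\{D,2h/\mu\}$ of $w^*$.

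*Phase 2.* While $\Delta>\max\{\varepsilon,H\}$, use lifetime $0$ with
$$z=\min\Big\{\frac\tau\kappa,\ \frac{\mu^2\Delta^2}{32h^2}\Big\}\le\frac18,\qquad \beta=\frac z{\mu\tau}\le\frac1L.$$
By Lemma 4, a round turns squared error $S$ into at most $e^{-z}S+2z^2h^2/\mu^2$. After $\lceil3/z\rceil$ rounds the squared error is at most $e^{-3}\Delta^2+4zh^2/\mu^2\le\Delta^2/4$, and we halve $\Delta$.

Each halving costs $O(\kappa/\tau+h^2/(\mu\Delta)^2)$ rounds. There are $O(\log(D/\varepsilon))$ halvings, the second terms form a geometric series, and $h^2/\mu^2\le\kappa H^2$. The phase therefore costs
$$O\Big(\frac\kappa\tau\log\frac D\varepsilon+\kappa\min\Big\{1,\frac{H^2}{\varepsilon^2}\Big\}\Big).$$

*Phase 3.* If $\Delta>\varepsilon$ still holds, then $\Delta\le\min\{D,H\}$. Restart matched AdaGK from the current point. By Theorem 1 and $\rho\le q\le e^{-1/\kappa}$, it reaches error $\varepsilon$ within $\lceil\kappa\log(\Delta/\varepsilon)\rceil$ rounds.

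Adding the three phases gives (5). ∎
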